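# Exact Count-Adaptive U-Calibration by Poisson Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian bootstrap has regret $O(\sum_i\sqrt{n_i})$ for every bounded proper loss, where $n_i$ is the terminal count of class $i$. We ask which bounds of the form $\sum_i\varphi(n_i)$ can be guaranteed without knowing the loss. For sublinear $\varphi\ge0$ the answer is exact and nonasymptotic. The bound is achievable on every alphabet if and only if

$$\mathbb E|N_\tau-\tau|\le \mathbb E\varphi(N_\tau)$$

for every bounded stopping time $\tau$ of a unit-rate Poisson process $N$. We then determine how close the Bayesian bootstrap comes to the optimum. With $K$ classes and $T\gg K$ rounds, the worst-case leading constant of $\sqrt{KT}$ in its regret is $\sqrt{8/\pi}\approx1.596$, and no exchangeably weighted bootstrap does better. The optimal constant among all horizon-free forecasters is Davis's constant $\gamma\approx1.307$. An explicit forecaster attains it and also has $O(\beta\log T)$ regret for $\beta$-smooth losses. For large $K$, knowing either the loss or the horizon brings the constant down to at most one.

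## 1 Introduction

A forecaster who serves unknown decision makers must do well under losses that it never sees. Kleinberg et al. (2023) called this goal U-calibration. For $K$ classes and $T\ge K$ rounds, the optimal regret over bounded proper losses has order $\sqrt{KT}$ (Luo et al., 2024).

Dewasurendra (2026a) showed that the Bayesian bootstrap attains this order without tuning. His guarantee has a finer form, $6\sum_i\sqrt{n_i}$, in which each class is charged for its own occurrences. Call the charge $\varphi(n)$ for $n$ occurrences a *profile*. Which profiles are achievable, and in what sense is the Bayesian bootstrap the right way to achieve one?

The first question reduces to stopping a single Poisson process. The value function of the stopping problem is convex in the elapsed time. Half its second derivative is a probability law, and drawing class weights from these laws achieves the profile. Conversely, the adversary can run one stopped Poisson process per class and write the stopping times into the loss under a one-time pad.

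The second question has two answers. The Bayesian bootstrap has the best leading constant among forecasters that depend only on counts and commute with merging classes. In that family a class weight is a sum of many observation weights. Its fluctuations are therefore Gaussian at best, and the regret-minimizing variance is the one the Bayesian bootstrap uses. Outside the family, a U-shaped noise law lowers the constant by 18 percent, and nothing lowers it further.

**Contributions.** We characterize the achievable sublinear profiles (Theorem 1). We find the optimal horizon-free constant and attain it while adapting to smooth losses (Theorem 2). We prove that the Bayesian bootstrap is optimal among exchangeable bootstraps, including the leading constant (Theorem 3). It follows that not knowing the loss has a cost even in the worst case over losses (Corollary 4).

**Scope.** Regret is taken in expectation for each fixed loss, the criterion called pseudo U-calibration by Luo et al. (2024). The lower bounds use large alphabets, and we do not determine the optimal constant for a fixed $K$. The converse in Theorem 1 assumes $\varphi(n)=o(n)$.

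## 2 Setting and Prior Bounds

In round $t$ the forecaster announces $P_t$ in the simplex $\Delta_K$ and then sees $y_t\in[K]$. The counts are $c_t=\sum_{s\le t}e_{y_s}$, and $n_i=c_{T,i}$. A loss is a measurable map $\ell:\Delta_K\times[K]\to[-1,1]$. It is *proper* if $p=q$ minimizes $\sum_iq_i\ell(p,i)$ for each $q$. For a fixed sequence,

$$\mathrm{Reg}_\ell(T)=\mathbb E\sum_{t=1}^T\ell(P_t,y_t)-\min_p\sum_{t=1}^T\ell(p,y_t).$$

Forecasters do not know $\ell$ unless we say otherwise. A *horizon-free* forecaster also does not know $T$. Let $R_{K,T}(\mathcal A)$ be the supremum of the regret of $\mathcal A$ over proper losses and sequences. The *leading constant* of $\mathcal A$ is

$$\kappa(\mathcal A)=\lim_{r\to\infty}\ \sup_{K,T:\ T\ge rK}\frac{R_{K,T}(\mathcal A)}{\sqrt{KT}}.$$

For $\beta\ge1$, a differentiable loss is $\beta$-smooth if $\ell(p,y)\le\ell(q,y)+\langle\nabla\ell(q,y),p-q\rangle+\frac\beta2\|p-q\|_2^2$ for all $p,q,y$. Follow-the-leader (FTL) predicts $c_{t-1}/(t-1)$. Its regret on bounded $\beta$-smooth proper losses is $O(\beta\log T)$ (Luo et al., 2024; Frongillo et al., 2026a).

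Our lower bounds describe a loss through an agent whose actions have gains in $[-1,1]$. The negative gain of its best response to $p$ is a proper loss, and the comparator is its best fixed action. We draw the loss and the sequence jointly, independently of the forecaster's random seed.

Table 1 lists the relevant bounds. The best previous leading constant that we know of is two, which can be read from the proof in Dewasurendra (2026b). Frongillo et al. (2026b) show that a Laplace-smoothed Bayesian bootstrap is within a factor $O(K\log T)$ of minimax for each individual proper loss. Their result concerns rates rather than constants or profiles.

Table 1: Guarantees for all proper losses in $[-1,1]$. Profiles are summed over observed classes.

| Method | Bound or profile | Leading constant | Horizon-free |
|---|---|---|---|
| Geometric perturbation (Luo et al., 2024) | $4\sqrt{KT}$ | $\le4$ | No |
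| Bayesian bootstrap (Dewasurendra, 2026a) | $6\sqrt n$ | $\le6$ | Yes |
| Bayesian bootstrap (Dewasurendra, 2026b) | $2\sqrt n+2$ | $\le2$ | Yes |
| Bayesian bootstrap, Theorem 3 | $\sqrt{8n/\pi}+1$ | $\sqrt{8/\pi}$, optimal for exchangeable bootstraps | Yes |
| U-shaped weights, Theorem 2 | $\gamma\sqrt n+\log n+5$ | $\gamma$, optimal | Yes |

**Adjacent results.** For a known loss, characterizations of achievable regret by probabilistic inequalities go back to Cover (1966). Rakhlin and Sridharan (2017) developed a general theory, and Foster et al. (2018) obtained algorithms from Burkholder functions. Our stopping value is such a function. Those algorithms evaluate the loss, whereas ours must serve all losses with one forecast distribution. We also use the potential view of perturbed leaders (Abernethy et al., 2014) and a coordinatewise form of the V-shaped decomposition used by Kleinberg et al. (2023).

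The constant $\gamma=1.3069\ldots$ is the positive root of

$$e^{\gamma^2/2}=\gamma I,\qquad I=\int_0^\gamma e^{z^2/2}\,dz. \tag{1}$$

Davis (1976) proved that it is the smallest constant for which Brownian motion satisfies $\mathbb E|W_\tau|\le\gamma\,\mathbb E\sqrt\tau$ at all stopping times with $\mathbb E\sqrt\tau<\infty$. Harvey et al. (2020) showed that it governs horizon-free regret with two experts. The noise density in Theorem 2 is the normalized second derivative of their potential. Their lower bound uses a known loss. By Corollary 4, no such argument can give our lower bound for large $K$.

## 3 Independent-Weight Forecasters

Fix integrable real random variables $X_0,X_1,\ldots$. The variable $X_n$ is the weight of a class that has occurred $n$ times.

**Algorithm.** In round $t$, draw $x_i$ with the law of $X_{c_{t-1,i}}$, independently over classes and rounds. Take positive parts and predict

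$$P_t=P(x)=x^+/\|x^+\|_1. \tag{IW}$$

If $x^+=0$, predict a fixed point of $\Delta_K$. The Bayesian bootstrap (Rubin, 1981) is the case $X_0=0$, $X_n\sim\mathrm{Gamma}(n,1)$.

**Theorem 1** (Poisson criterion). *Let $\varphi:\mathbb N_0\to[0,\infty)$ and let $N$ be a unit-rate Poisson process. Consider the condition*

$$\mathbb E|N_\tau-\tau|\le\mathbb E\varphi(N_\tau)\quad\text{for every bounded stopping time }\tau\text{ of }N. \tag{P}$$

*(a) If* (P) *holds, there are weights depending only on $\varphi$ for which* (IW) *satisfies $\mathrm{Reg}_\ell(T)\le\sum_{i=1}^K\varphi(n_i)$ for all $K$, $T$, sequences, and proper losses.*

*(b) Suppose $\varphi(n)=o(n)$. If for every $K$ and $T$ some forecaster satisfies this bound for all sequences and proper losses, then* (P) *holds.*

The forecaster in (b) may know the horizon and use the whole history. Neither ability enlarges the set of achievable sublinear profiles.

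Let $Z$ have density $e^{z^2/2}/(2I)$ on $[-\gamma,\gamma]$, and define the U-shaped weights

$$X_0=0,\qquad X_n=n+\sqrt{n-1}\,Z\quad(n\ge1). \tag{2}$$

**Theorem 2** (Optimal horizon-free constant). *(a) With the weights (2), every proper loss satisfies*

$$\mathrm{Reg}_\ell(T)\le\sum_{i:n_i>0}\big(\gamma\sqrt{n_i}+\log n_i+5\big)\le\gamma\sqrt{KT}+K\big(5+\log(1+T/K)\big).$$

*If the loss is $\beta$-smooth, the regret is also at most that of FTL, started at the same $P_1$, plus $14\beta(1+\log T)$.*

*(b) For each $\delta>0$ and all sufficiently large $K$, every horizon-free forecaster has*

$$\limsup_{T\to\infty}R_{K,T}/\sqrt{KT}\ge\gamma-\delta.$$

*Hence the minimum of $\kappa$ over horizon-free forecasters is $\gamma$.*

An *exchangeable bootstrap* predicts $P_t=\sum_{s<t}w_{t,s}e_{y_s}$ for $t\ge2$, where $w_t$ is an exchangeable random probability vector (Præstgaard and Wellner, 1993). The law of $w_t$ may depend on $t$ and even on $T$, but not on $K$ or the outcomes. Examples include Efron's bootstrap, subsampling, FTL, and $\mathrm{Dirichlet}(\lambda_tc_{t-1})$ for any temperature schedule.

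These are exactly the forecasters whose law depends only on the counts and commutes with every map between label sets. To recover $w_t$ from such a forecaster, apply it to $t-1$ distinct labels.

**Theorem 3** (Best bootstrap). *(a) The Bayesian bootstrap achieves the profile*

$$\varphi_{\rm BB}(n)=2\sum_{j=0}^{n-1}\frac{j^je^{-j}}{j!}\le\min\Big\{2\sqrt n,\ \sqrt{8n/\pi}+1\Big\}.$$

*(b) Every exchangeable bootstrap has $\kappa\ge\sqrt{8/\pi}$. Hence the Bayesian bootstrap has $\kappa=\sqrt{8/\pi}$ and is optimal in this family.*

**Corollary 4** (Price of two unknowns). *Let $K\ge2$. A forecaster that knows $T$ can guarantee regret $\sqrt{KT}$. A horizon-free forecaster that knows $\ell$ can guarantee $(1+O(\sqrt{\log K/K}))\sqrt{KT}$ for all $T$. A forecaster that knows neither has worst-case regret at least $(\gamma-o_K(1))\sqrt{KT}$ for infinitely many $T$.*

**Corollary 5** (Square-root profiles). *The bound $C\sum_i\sqrt{n_i}$ is achievable for all $K$ and $T$ if and only if $C\ge2$.*

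## 4 One-Class Reduction

All our bounds for general proper losses come from three inequalities in one real variable.

**Lemma 6** (One-class reduction). *Let $v_n(\theta)=\mathbb E|X_n-\theta|-b_n$ for real constants $b_n$. Suppose that for all $n\ge0$ and $\theta\in\mathbb R$,*

$$v_0(\theta)\le|\theta|,\qquad v_{n+1}(\theta)-v_n(\theta)+v_n'(\theta+)\le0,\qquad v_n(\theta)\ge|n-\theta|-\varphi(n). \tag{3}$$

*Then* (IW) *has regret at most $\sum_i\varphi(n_i)$ for every proper loss.*

*Proof.* Write $f'_-$ for a left derivative. For $f(x)=|x-\theta|-|\theta|$, the conditions (3) read

$$\begin{aligned}
\mathbb Ef(X_0)-f(0)&\le b_0,\\
\mathbb Ef(X_{n+1})-\mathbb Ef(X_n)-\mathbb Ef'_-(X_n)&\le b_{n+1}-b_n,\\
f(n)-\mathbb Ef(X_n)&\le\varphi(n)-b_n.
\end{aligned}\tag{4}$$

Letting $\theta\to\mp\infty$ gives (4) for $f(x)=\pm x$. Up to an additive constant, every convex 1-Lipschitz $f$ is a mixture of these functions. The mixing law on $[-\infty,\infty]$ gives $[-\infty,x)$ mass $(1+f'_-(x))/2$. So (4) holds for every such $f$.

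Put $g=-\ell$ and define, on all of $\mathbb R^K$,

$$h(x)=\sup_{p\in\Delta_K}\sum_i\max\{g(p,i)x_i,\,-x_i\}.$$

This function is convex and 1-Lipschitz in each coordinate. Since $g\ge-1$, the $i$th summand equals $g(p,i)x_i^++x_i^-$. By properness the supremum is attained at $P(x)$. Comparing $h$ with the minorant obtained by fixing $p=P(x)$ gives $\partial_i^-h(x)\le g(P(x),i)$. Also $h(0)=0$, and $h(c_T)$ is the comparator's gain.

Let $\Phi(c)=\mathbb Eh(x)$, where the $x_i\sim X_{c_i}$ are independent. Apply (4) to one coordinate at a time, conditionally on the others:

$$\begin{aligned}
\Phi(0)&\le Kb_0,\\
\Phi(c+e_i)-\Phi(c)-\mathbb Eg(P(x),i)&\le b_{c_i+1}-b_{c_i},\\
h(c_T)-\Phi(c_T)&\le\textstyle\sum_i(\varphi(n_i)-b_{n_i}).
\end{aligned}\tag{5}$$

Sum the middle line along the outcome sequence and add the other two. □

If $\mathbb EX_n=n$, Jensen's inequality gives the last condition of (3) with $\varphi(n)=b_n$. Writing $u_n(\theta)=\mathbb E|X_n-\theta|$, such weights therefore achieve

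$$\varphi(n)=\mathbb E|X_0|+\sum_{j<n}r_j,\qquad r_j=\sup_\theta\big\{u_{j+1}(\theta)-u_j(\theta)+u_j'(\theta+)\big\}. \tag{6}$$

## 5 Poisson Stopping and a One-Time Pad

The middle expression in (3) is the space-time generator of a Poisson process, with $\theta$ as time. This tells us where to find the weights.

**Lemma 7** (Weights from stopping). *If* (P) *holds, there are $X_n$ and $b_n$ satisfying (3).*

*Proof.* Define

$$v_n(\theta)=\sup_\tau\mathbb E\big[\,|n+N_\tau-\theta-\tau|-\varphi(n+N_\tau)\big],$$

where $\tau$ ranges over bounded stopping times. Taking $\tau=0$ gives the last condition of (3). The triangle inequality and (P) give the first.

Now wait until the first jump or until time $\delta$, whichever comes first, and then continue with any bounded rule. A jump before time $\delta$ leads to the state $(n+1,\theta')$ with $|\theta'-\theta|\le\delta$. By the strong Markov property,

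$$v_n(\theta)\ge e^{-\delta}v_n(\theta+\delta)+(1-e^{-\delta})\big(v_{n+1}(\theta)-\delta\big).$$

Induction on $n$ shows that every $v_n$ is finite. It is convex and 1-Lipschitz, as a supremum of such functions. Subtract $v_n(\theta)$, divide by $\delta$, and let $\delta\downarrow0$ to obtain the middle condition.

Finally, $v_n(\theta)-|\theta|$ is bounded. Hence $(1+v_n'(\theta+))/2$ is the distribution function of an integrable variable $X_n$. The functions $v_n$ and $\mathbb E|X_n-\theta|$ have the same right derivative, so they differ by a constant. □

For the converse, the agent will compare each class with a clock that stops when the class stops. The loss must then contain the stopping times. A forecaster could try to make the agent use this future information by placing mass on clock labels that have not yet appeared. Encryption prevents this.

**Lemma 8** (Encrypted clocks). *Under the hypotheses of Theorem 1(b),* (P) *holds.*

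*Proof.* By rounding up and dominated convergence, we may assume $\tau\in\{0,\Delta,\ldots,B\Delta\}$. Take independent unit-rate Poisson processes $N^1,\ldots,N^k$, and let $\tau_i$ be the rule $\tau$ applied to $N^i$. Independently take a rate-$k$ Poisson process $\Lambda$ and fair bits $D_1,\ldots,D_B$.

The labels are $1,\ldots,k$, the clock labels $(b,d)\in[B]\times\{0,1\}$, and a null label. Emit $i$ at each jump of $N^i$ in $[0,\tau_i]$. Emit $(b,D_b)$ at each jump of $\Lambda$ in $((b-1)\Delta,b\Delta]$. With $\oplus$ denoting addition modulo two, set

$$m_{ib}=\mathbf 1\{\tau_i>(b-1)\Delta\}\oplus D_b.$$

The agent chooses $s\in\{\pm1\}^k$. It gains $s_i$ on label $i$, gains $-k^{-1}\sum_is_i(m_{ib}\oplus d)$ on label $(b,d)$, and gains zero on the null label. Its best response is

$$s_i(p)=\operatorname{sign}\Big(p_i-\frac1k\sum_{b,d}(m_{ib}\oplus d)\,p_{(b,d)}\Big),$$

with $\operatorname{sign}(0)=1$. The total gain is $\sum_i\int s_i(u)\,dM_i(u)$, where

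$$M_i(u)=N^i_{u\wedge\tau_i}-\Lambda_{u\wedge\tau_i}/k$$

and $s(u)$ responds to the forecast based on the labels emitted strictly before $u$.

Fix $i$. The row $(m_{ib})_b$ is uniform and independent of all the Poisson processes. Add this row and the forecaster's seed to their filtration at time zero. Then $M_i$ remains a martingale. Moreover, $D_b$ is known in this filtration at time $(b-1)\Delta$, so $s_i(u)$ is predictable. The $i$th integral has mean zero, and hence so does the total gain.

The best fixed action gains $\sum_i|M_i(B\Delta)|$. Since $\mathbb E|\Lambda_{\tau_i}/k-\tau_i|\le\sqrt{B\Delta/k}$, the expected regret is at least $k\,\mathbb E|N_\tau-\tau|-O(\sqrt k)$.

To fix the horizon, take the forecaster for $T=\lceil3kB\Delta\rceil$, extended arbitrarily after round $T$. Cut the sequence at $T$ or pad it with null labels. Its original length is dominated by a Poisson variable of mean $2kB\Delta$, so cutting changes the expected regret and the expected bound by $o(1)$. The $2B+1$ auxiliary labels are charged at most $(2B+1)\max_{n\le T}\varphi(n)=o(k)$. Thus

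$$k\,\mathbb E|N_\tau-\tau|\le k\,\mathbb E\varphi(N_\tau)+o(k).$$

Let $k\to\infty$. □

## 6 Proof of the Main Theorems

Lemmas 6, 7, and 8 prove Theorem 1.

For Theorem 2(a), Section S1 evaluates (6) for the weights (2). The second inequality follows by concavity, and Section S2 treats smooth losses.

For Theorem 2(b), start from a nearly extremal stopping time in Davis's inequality. Truncate it, round it up to a fine positive grid, and rescale. By Fatou's lemma and path continuity, this gives a standard Gaussian random walk $S$ and a stopping time $\tau\in\{1,\ldots,B\}$ with

$$\mathbb E|S_\tau|\ge(\gamma-\delta/2)\,\mathbb E\sqrt\tau.$$

Let $k\in\{K-B-1,K-B\}$ be even. Proposition 9 in Section S4 makes $k$ classes follow this one walk without the forecaster seeing it. Suppose $R_{K,T}\le c\sqrt{KT}$ for all large $T$. The proposition then gives, as $n\to\infty$,

$$c\sqrt{Kn}\;\mathbb E\sqrt\tau\ge\sqrt{kn}\,\big(\mathbb E|S_\tau|-2B/\sqrt k-o(1)\big).$$

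For large $K$ this forces $c\ge\gamma-\delta$.

For Theorem 3(a), let $E\sim\mathrm{Exp}(1)$. Every Lipschitz $f$ satisfies $\mathbb Ef(x+E)-f(x)=\mathbb Ef'(x+E)$, which is the one-dimensional form of the count-deletion identity of Dewasurendra (2026b). For gamma weights it gives

$$u_{j+1}(\theta)-u_j(\theta)+u_j'(\theta+)=2\Pr(X_{j+1}>\theta)-2\Pr(X_j>\theta)=\frac{2e^{-\theta}\theta^j}{j!}\mathbf 1\{\theta\ge0\}.$$

The maximum is at $\theta=j$, so (6) equals $\varphi_{\rm BB}$. We have $r_0=2$. For $j\ge1$, Stirling's bound gives

$$r_j\le\sqrt{2/(\pi j)}\le2(\sqrt{j+1}-\sqrt j).$$

Together with $\sum_{j=1}^{n-1}j^{-1/2}\le2\sqrt n-\sqrt2$, this proves both estimates. Theorem 3(b) is Proposition 10 in Section S5.

The first two claims of Corollary 4 are proved in Section S3, and the third is Theorem 2(b). In Corollary 5, sufficiency is Theorem 3(a). For necessity, apply (P) to the minimum of $\delta<1$ and the first jump time. This gives $2\delta e^{-\delta}\le C(1-e^{-\delta})$, and letting $\delta\downarrow0$ yields $C\ge2$.

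## 7 Discussion

Theorem 1 turns the design of count-adaptive forecasters into a one-dimensional stopping problem. Its upper and lower bounds use the same process, and no constant is lost between them.

The constants also separate two costs. Requiring a count-based forecaster to commute with merging raises the optimum from $\gamma$ to $\sqrt{8/\pi}$. Within that family, Proposition 10 gives the lower bound $\sqrt{2/\pi}\,\mathbb E[\sigma+1/\sigma]$, where $\sigma$ is the limiting coefficient of variation of the observation weights. Optimal adversarial regret therefore forces $\sigma=1$. This is also the normalization under which a weighted bootstrap reproduces sampling variance.

We leave open the exact constants for fixed $K$ and for a known loss. We also do not know whether Theorem 3(b) extends to weights that are not exchangeable.

**Verification.** The supplement contains the remaining proofs. Beyond textbook probability, we use only Davis's sharpness theorem and the cited regret bounds for FTL and exponential weights.

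## S1 Profile of the U-Shaped Weights

Integration by parts and (1) give $\mathbb EZ^2=\gamma^2-1<1$. The triangle inequality gives $r_0\le2$ and $r_1\le1+\mathbb E|1+Z|\le1+\gamma$.

For the later increments, set

$$F(x,s)=\mathbb E|x+\sqrt sZ|,\qquad w(z)=\min\{e^{z^2/2}/I,\ \gamma\},\qquad\omega(x,s)=\frac{w(x/\sqrt s)}{\sqrt s}.$$

The derivative $F_{xx}$ is twice the density of $\sqrt sZ$. By (1), $\mathbb E[Z\operatorname{sign}(z+Z)]=\gamma-w(z)$ for every $z$. Therefore

$$F_{xx}\le\omega,\qquad F_s=\frac{\gamma}{2\sqrt s}-\frac\omega2.$$

The function $\omega$ is locally Lipschitz, with $|\omega_x|\le\gamma^2/s$ and $|\omega_s|\le(\gamma+\gamma^3)/(2s^{3/2})$.

Let $j\ge2$, $s=j-1$, and $x=j-\theta$. The expression defining $r_j$ is

$$\begin{aligned}
&F(x+1,s+1)-F(x,s)-F_x(x,s)\\
&\quad\le\int_0^1(1-a)\,\omega(x+a,s)\,da+\gamma(\sqrt{s+1}-\sqrt s)-\frac12\int_0^1\omega(x+1,s+a)\,da\\
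&\quad\le\gamma(\sqrt{s+1}-\sqrt s)+\frac{\gamma^2}{3s}+\frac{\gamma+\gamma^3}{8s^{3/2}}.
\end{aligned}$$

The last step compares both values of $\omega$ with $\omega(x+1,s)$. Now $\gamma^2/3<0.57$, $(\gamma+\gamma^3)/8<0.45$, and $\sum_{s\ge1}s^{-3/2}<2.62$. For $n\ge2$ we obtain

$$\sum_{j<n}r_j\le3+\gamma\sqrt{n-1}+0.57(1+\log n)+1.18\le\gamma\sqrt n+\log n+5.$$

The case $n=1$ follows from $r_0\le2$.

## S2 Smooth Losses

Fix $t\ge2$ and write $c=c_{t-1}$, $n=t-1$, and $q=c/n$. The weights (2) satisfy $\mathbb Ex_i=c_i$, $\operatorname{Var}x_i\le c_i$, and $x_i\ge(1-\gamma/2)c_i\ge c_i/3$. Let $\Sigma=\sum_ix_i\ge n/3$. Since $P_t-q=\Sigma^{-1}\sum_i(x_i-c_i)(e_i-q)$,

$$\mathbb E\|P_t-q\|_2^2\le\frac9{n^2}\sum_ic_i\|e_i-q\|_2^2\le\frac9n.$$

The forecast may be biased. Given the other weights, $1/\Sigma$ decreases in $x_i$. Chebyshev's association inequality gives

$$\mathbb EP_{t,i}\le c_i\,\mathbb E\frac1\Sigma=c_i\Big(\frac1n+\mathbb E\frac{(\Sigma-n)^2}{n^2\Sigma}\Big)\le q_i\Big(1+\frac3n\Big).$$

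Let $d_i=\langle\nabla\ell(q,y_t),e_i-q\rangle$, so that $\sum_iq_id_i=0$. Smoothness at $p=e_i$ and boundedness give $d_i+2+\beta\ge0$. Hence

$$\mathbb E\langle\nabla\ell(q,y_t),P_t-q\rangle=\sum_i\mathbb EP_{t,i}\,(d_i+2+\beta)-(2+\beta)\le\frac{3(2+\beta)}n.$$

The expected loss exceeds that of FTL by at most $(6+7.5\beta)/n\le14\beta/n$. Sum over rounds.

## S3 Knowing the Horizon or the Loss

Let $\mathcal U_a$ be (IW) with $X_n=n+aU$, where $U$ is uniform on $[-1,1]$. This is a centered version of the uniform count noise of Kleinberg et al. (2023). The function $x\mapsto\mathbb E|x+aU|$ has second derivative at most $1/a$, so $r_j\le1/(2a)$. Also $h\le\Phi\le h+Ka/2$. By (5), the expected gain of $\mathcal U_a$ over rounds $t_0<t\le t_1$ is at least

$$h(c_{t_1})-h(c_{t_0})-\Big(\frac{Ka}2+\frac{t_1-t_0}{2a}\Big). \tag{S1}$$

When $T$ is known, $a=\sqrt{T/K}$ gives regret at most $\sqrt{KT}$.

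When $\ell$ is known, the expected gains of these forecasters can be computed. Let $a$ range over $\{2^{m/K}:m\in\mathbb Z\}$. In epoch $j$, consisting of rounds $2^j\le t<2^{j+1}$, run exponential weights afresh over those $\mathcal U_a$ with $2^j\le Ka^2\le2^{j+2K+2}$. There are $O(K^2)$ of them. The regret to each one on any prefix of the epoch is therefore $O(\sqrt{2^j\log K})$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). These terms sum to $O(\sqrt{T\log K})$.

Suppose $T$ lies in epoch $J$, and choose $a$ with $T\le Ka^2\le2^{2/K}T$. This expert is present in every epoch $j$ with $J-2K\le j\le J$. On the union of these epochs, the bracket in (S1) is at most $2^{1/K}\sqrt{KT}$. In each earlier epoch, use an expert with $Ka^2\le2^{j+1}$. Their brackets sum to $O(2^{-K}\sqrt{KT})$. The values of $h$ telescope, which proves the claim.

## S4 A Hidden Common Walk

Throughout this section and the next, $k$ is even and

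$$\mathcal S=\Big\{s\in[-1,1]^k:\sum_is_i=0\Big\}.$$

Let $\varepsilon\in\mathcal S$ have $k/2$ entries $+1$ followed by $k/2$ entries $-1$. Let $\Pi$ be the orthogonal projector onto $\mathbf 1^\perp$, and let $\operatorname{Proj}$ be Euclidean projection onto $\mathcal S$.

Independent class deviations average out, so they cannot all be large when the game stops. We instead let the loss move the agent's thresholds so that, at block ends, all deviations agree up to sign. Random class frequencies hide this movement from the forecaster.

**Proposition 9** (Hidden walk). *Let $S_b=\xi_1+\cdots+\xi_b$ be a standard Gaussian random walk, and let $\tau\in\{1,\ldots,B\}$ be a stopping time of it. Let $K\ge k+B$. For each $n$ there are a random proper loss and a random sequence of length $n\tau$ on which every horizon-free forecaster has expected regret at least*

$$\sqrt{kn}\,\big(\mathbb E|S_\tau|-2B/\sqrt k-o(1)\big)\qquad(n\to\infty).$$

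*Proof.* **Construction.** Put $\alpha=n^{1/3}$, $\rho=n^{-1/12}$, and $\eta=\sqrt n/k$. Generate $B$ independent blocks, independently of the walk. In block $b$, draw $Q_b\sim\mathrm{Dirichlet}(\alpha,\ldots,\alpha)$ on $[k]$, and then draw $n$ latent labels independently from $Q_b$. Let $C_b$ be their count vector. Replace each latent label by a special label, marker $b$, independently with probability $\rho$. The outcome sequence consists of the first $\tau$ blocks.

Let $V_b=\sqrt{n/k}\,\xi_b\varepsilon$. Action $s\in\mathcal S$ gains $s_i$ on label $i\in[k]$ and zero on unused labels. On marker $b$ it gains

$$\frac{1-\rho}{\rho n}\Big(\langle s,V_b-C_b\rangle-\frac\eta2\|s\|_2^2\Big). \tag{S2}$$

If the forecast gives the markers no mass, ties are broken by a rule that depends on the forecast alone.

Since $s\perp\mathbf 1$, we may replace $C_b$ by $C_b-(n/k)\mathbf 1$ in (S2). This vector has size $O(n^{5/6})$ in every $L^p$. So the largest absolute marker gain is $O(n^{-1/12})$ in every $L^p$, and it exceeds one with probability smaller than any power of $1/n$. On that event we use the zero loss. This changes the expected regret by $o(1)$, so we may compute with (S2).

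**The comparator.** Given the walk and the latent labels, a fixed action $s$ has mean gain $(1-\rho)(\langle s,V_b\rangle-\eta\|s\|_2^2/2)$ in block $b$. The action $\operatorname{sign}(S_\tau)\varepsilon$ shows that the comparator's expected gain is at least

$$(1-\rho)\big(\sqrt{kn}\,\mathbb E|S_\tau|-B\sqrt n/2\big). \tag{S3}$$

**One round.** Since the forecaster is horizon-free, we may run it on all $B$ blocks and count only the first $\tau$. Consider round $t+1$ of block $b$, where $1\le t<n$. Let $c$ count the first $t$ latent labels of the block, and set

$$A=\sqrt{k/n}\,(C_b-nc/t).$$

Let $\mathcal G$ be generated by the forecaster's seed, all other blocks and their walk increments, and the first $t$ latent labels and replacement coins of block $b$. The forecast and the event $\{\tau\ge b\}$ are $\mathcal G$-measurable. Given $\mathcal G$, the increment $\xi_b$ is standard Gaussian and independent of $A$, and the law of $A$ depends only on $c$.

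Completing the square in the agent's objective shows that its action is

$$s=\operatorname{Proj}\big(u+\lambda(\xi_b\varepsilon-A)\big) \tag{S4}$$

for $\mathcal G$-measurable $u\in\mathbb R^k$ and $\lambda\in[0,\sqrt k]$. Here $\lambda/\sqrt k$ is marker $b$'s share of the forecast mass on markers. If that mass is zero, take $\lambda=0$ and $u=s$.

Given also $C_b$ and $\xi_b$, the next latent label has law $(C_b-c)/(n-t)$. Moreover,

$$\frac{C_b-c}{n-t}-\frac{C_b}n=\frac1{\sqrt{kn}}\cdot\frac t{n-t}A. \tag{S5}$$

After dropping the negative quadratic term, the mean gain in this round is at most $(1-\rho)/\sqrt{kn}$ times

$$Y=\Big\langle s,\ \frac t{n-t}A+\xi_b\varepsilon\Big\rangle.$$

Define $\psi_n(t)=\mathbb E\sup_{u,\lambda}\mathbb E[Y\mid c]$, where the supremum ranges over deterministic $u$ and $\lambda\in[0,\sqrt k]$ in (S4). The supremum is nonnegative, since $u=0$, $\lambda=0$ is allowed.

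By sampling without replacement, the vector (S5) has expected squared norm at most $1/(n-t)$. Since $\|s\|_2\le\sqrt k$, the supremum has $L^2$ norm at most $2k\sqrt{n/(n-t)}$.

**The Gaussian limit.** We claim that $\limsup\psi_n(t)\le\sqrt k$ when $t/n\to x\in(0,1)$. First, $c/t\to\mathbf 1/k$ in probability. Given $c$, we have $Q_b\sim\mathrm{Dirichlet}(\alpha\mathbf 1+c)$, whose mean is $c/t+o(n^{-1/2})$. Given also $Q_b$, the vector $C_b-c$ is multinomial.

The Dirichlet and multinomial central limit theorems, with their covariance formulas, show that the conditional law of $A$ tends in probability to

$$\mathcal N\Big(0,\ \frac{1-x}x\,\Pi\Big)$$

in quadratic Wasserstein distance. The map (S4) is bounded and $\sqrt k$-Lipschitz in $A$, uniformly in $u$ and $\lambda$. By this and the $L^2$ bound, it suffices to prove $\mathbb EY\le\sqrt k$ when $A$ has the limiting law and $t/(n-t)=x/(1-x)$.

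For $\lambda=0$ we have $\mathbb EY=0$. For $\lambda>0$, let $J$ be the Jacobian of $\operatorname{Proj}$ at the point in (S4). Gaussian integration by parts gives

$$\mathbb EY=\lambda\,\mathbb E\big[\varepsilon^\top J\varepsilon-\operatorname{tr}(J\Pi)\big].$$

Almost surely, $J$ is the orthogonal projector onto the zero-sum vectors supported on $F=\{i:|s_i|<1\}$. Thus $\operatorname{tr}(J\Pi)\ge|F|-1$ and $\varepsilon^\top J\varepsilon\le|F|$. It follows that $\mathbb EY\le\lambda\le\sqrt k$, which proves the claim.

**Summation.** The bound $2k/\sqrt{1-x}$ is integrable on $(0,1)$. The reverse Fatou lemma gives $n^{-1}\sum_t\psi_n(t)\le\sqrt k+o(1)$. The first round of a block contributes $O(1)$. Each block therefore contributes at most $(1+o(1))\sqrt n$ to the forecaster's expected gain. Subtracting $B$ such terms from (S3) completes the proof. □

## S5 Exchangeable Bootstraps

**Proposition 10** (Bootstrap lower bound). *Every exchangeable bootstrap has $\kappa\ge\sqrt{8/\pi}$. If $\kappa<\infty$, then more precisely $\kappa\ge\sqrt{2/\pi}\,\mathbb E[\sigma+1/\sigma]$, for the random $\sigma\in[0,\infty]$ defined in the proof.*

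*Proof.* Let $\kappa<c<\infty$, so that $R_{K,T}\le c\sqrt{KT}$ whenever $T/K$ is large enough.

**Limiting weights.** Let $\nu_t$ be the empirical distribution of the rescaled weights $(t-1)w_{t,s}$, $s<t$. It belongs to the weakly compact set of laws on $[0,\infty)$ with mean at most one. Take $t$ uniform on $\{2,\ldots,T\}$. Along a subsequence of horizons, $\nu_t$ converges in distribution to a random law $\nu$. All limits in $T$ below follow this subsequence.

By exchangeability, the rescaled weights of any fixed number of specified past rounds are a sample without replacement from $\nu_t$. They therefore converge in distribution to variables that are independent with law $\nu$, conditionally on $\nu$.

**The limit is nonzero.** Fix a large $n$ and cycle through $K=\lfloor T/n\rfloor$ labels. Let the agent choose $E\subseteq[K]$ and gain $\mathbf 1\{y\in E\}-|E|/(2K)$. Its best response is $E=\{i:p_i>1/(2K)\}$.

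The next label always has the smallest count, so $\Pr(y_t\in E)\le\mathbb E|E|/K$. The expected gain in a round is thus at most $\mathbb E|E|/(2K)$, whereas the fixed action $[K]$ gains $1/2$.

For large $T$, a class has at most $n+1$ observations. To enter $E$, their rescaled weights must sum to more than $n(t-1)/(2T)$. Discard an arbitrarily small initial fraction of the rounds and apply the portmanteau theorem. The time average of $\mathbb E|E|/K$ then has upper limit at most $\Pr(\nu\ne\delta_0)$. Hence $\Pr(\nu=\delta_0)/2\le c/\sqrt n$. Since $n$ is arbitrary, $\nu\neq\delta_0$ almost surely.

Let $\sigma$ be the standard deviation of $\nu$ divided by its mean.

**Episodes.** Fix $k$, $B$, $D>0$, and $n$. An episode uses $k$ fresh labels and has $B$ stages. Each stage emits $kn$ independent uniform labels and then raises the counts, one class at a time, to their current maximum. After stage $B$, the first $k/2$ classes are raised, one at a time, by $\lfloor D\sqrt n\rfloor$. Call all these raising rounds *steered*.

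Cut the episode, or pad it with a null label, to length $m=kBn+\lceil n^{2/3}\rceil$. By Hoeffding's inequality, a cut has probability $e^{-\Omega(n^{1/3})}$. Uncut episodes have length $O(n)$, so cuts affect the expectations below by $o(1)$.

The whole sequence starts with a uniform number in $\{0,\ldots,m-1\}$ of null labels. It continues with $\lfloor T/m\rfloor-1$ independent episodes and ends with null labels. The agent chooses a separate $s\in\mathcal S$ for each episode. It gains $s_i$ on that episode's $i$th label and zero on the null label. Regret is the sum of the episode regrets. An episode's comparator gains $H$ evaluated at its counts, where

$$H(x)=\max_{s\in\mathcal S}\langle s,x\rangle=\min_a\sum_i|x_i-a|.$$

Uniform rounds have expected gain zero. In a steered round with label $i$, let $x$ be the weights of the episode's classes. The gain is at most $\bar g_i(x)$, defined as $+1$ if fewer than $k/2$ coordinates strictly exceed $x_i$, and $-1$ otherwise. This function is scale invariant and upper semicontinuous. It equals $\partial_iH(x)$ when $x_i$ is not tied with another coordinate.

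Because of the random start, the time of the $j$th round of a uniformly chosen episode is within $O(m/T)$ of uniform in total variation. It is also independent of the episode's contents. By the portmanteau theorem, the average episode regret has lower limit, as $T\to\infty$, at least

$$L_n=\mathbb E\Big[H(\text{final counts})-\sum_{\text{steered rounds}}\bar g_i(x)\Big].$$

Here $x_j$ is a sum of independent draws from $\nu$, one for each earlier occurrence of class $j$. The alphabet has size $(1+o(1))kT/m$. For large $n$ we therefore have

$$L_n\le c\sqrt{km}=(c+o(1))\,k\sqrt{Bn}. \tag{S6}$$

**Evaluating an episode.** Condition on $\nu$, and first suppose $\sigma<\infty$. Let $G$ be standard Gaussian in $\mathbb R^k$, and put

$$U_b(z)=\mathbb EH(z+\sigma\sqrt b\,G),\qquad H_k=\mathbb EH(G).$$

Consider a steered round of stage $b$ with counts $bn\mathbf 1+\sqrt n(z+o(1))$. By the central limit theorem, the mean of $\bar g_i$ tends to $\partial_iU_b(z)$ whenever $z_i$ is untied. This excludes only finitely many points of each steered segment. A steered path from $z$ to $z'$ thus gains $\sqrt n\,(U_b(z')-U_b(z)+o(1))$. The number of steered rounds, divided by $\sqrt n$, is bounded in $L^2$ and independent of $\nu$. We may therefore average these limits over the path and over $\nu$.

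The function $U_b$ is unchanged by adding multiples of $\mathbf 1$. Modulo such shifts, the steering in stage $b$ starts at an asymptotically standard Gaussian point and ends at zero. After division by $\sqrt n$, it contributes

$$\mathbb EU_b(G)-U_b(0)=H_k\big(\sqrt{\sigma^2b+1}-\sigma\sqrt b\big) \tag{S7}$$

to the regret in the limit. The final steering and the comparator together contribute

$$kD/2-U_B\big(D(\mathbf 1+\varepsilon)/2\big)+U_B(0). \tag{S8}$$

This is nonnegative and increases to $U_B(0)=H_k\sigma\sqrt B$ as $D\to\infty$.

Now suppose $\sigma=\infty$. The difference of two class weights with equal counts is a symmetric random walk with infinite variance. For fixed $M$, its probability of lying in $[-M\sqrt n,M\sqrt n]$ tends to zero. To see this, condition on the increments exceeding $R$ in absolute value, apply the central limit theorem to the others, and let $R\to\infty$.

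Changing counts by $O(\sqrt n)$ changes weights by $O(\sqrt n)$ in probability, because $\nu$ has finite mean. The ranking of the classes is therefore asymptotically uniform, and the mean of $\bar g_i$ tends to zero. In this case (S7) is replaced by zero and (S8) by $kD/2$.

**Conclusion.** Let $n\to\infty$ and then $D\to\infty$ in (S6). By monotone convergence,

$$c\ge\frac{H_k}k\,\mathbb E\Big[\sigma+\frac1{\sqrt B}\sum_{b=1}^B\frac1{\sqrt{\sigma^2b+1}+\sigma\sqrt b}\Big].$$

As $B\to\infty$, Fatou's lemma gives $c\ge(H_k/k)\,\mathbb E[\sigma+1/\sigma]$. Finally, $H_k/k\to\min_a\mathbb E|G_1-a|=\sqrt{2/\pi}$ as $k\to\infty$. Let $c\downarrow\kappa$ and use $\sigma+1/\sigma\ge2$. □
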